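# The Frobenius number of a knapsack and its best decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a_1<\dots<a_n$ be positive integers with greatest common divisor one, no two congruent modulo $a_1$, and let $F(a)$ be their Frobenius number. Aardal and Lenstra showed that a suitable decomposition of $a$ into two short vectors forces $F(a)$ to be large. We prove a converse. If $\Phi(a)$ is the leading term of their lower bound, maximized over all decompositions $a=Mp+Nr$, then for $n\ge3$

$$-2a_n\le F(a)-\Phi(a)\le\kappa\,a_n\sqrt{a_1/\lceil n/3\rceil}+O\big(a_n(a_1/n)^{1/3}\big),\qquad \kappa=\frac{4}{(1+\sqrt[3]{3})^{3/2}}.$$

The implied constant is absolute, and $\kappa$ is best possible for every $n\geq 3$. More generally, for $d\le n$, one decomposition with $d$ terms determines $F(a)$ up to an error $O(d^5a_n(a_1/n)^{1/d})$. We also show that, for fixed $0<\varepsilon<1$ and variable $n$, an additive error of $a_1^\varepsilon a_n$ can be achieved in polynomial time, whereas achieving $a_n^{1-\varepsilon}$ is NP-hard under Turing reductions.

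*AMS Subject classification:* Primary: 90C10. Secondary: 11D07, 52C07.
*Key words:* Frobenius number, Decomposable knapsack, Lattice width.

# 1 Introduction

## 1.1 The Problem and a Summary of the Results

Knapsack equations with a handful of variables can defeat branch-and-bound when they are infeasible and have a large right-hand side. We ask which coefficients give rise to such equations. Let $a=(a_1,\dots,a_n)$ be an integer vector with $2\le a_1<\dots<a_n$ and $\gcd(a_1,\dots,a_n)=1$, and consider

$$ax=a_0,\qquad x\in\mathbb Z^n_{\ge0}.\tag{1}$$

The largest integer $a_0$ for which (1) is infeasible is the *Frobenius number* $F(a)$. We call $a$ *reduced* if its coefficients are distinct modulo $a_1$. Deleting the larger of two congruent coefficients does not affect feasibility, so every instance can be made reduced.

Suppose that $a=Mp+Nr$ with $M,N\in\mathbb Z$ and linearly independent $p,r\in\mathbb Z^n$. The vectors $(p_i,r_i)$ generate a pointed cone in the plane. Choose indices $j,k$ whose vectors lie on its two extreme rays. If $p>0$, these indices maximize and minimize $r_i/p_i$. Let $\gamma$ be the greatest common divisor of the $2\times2$ minors of the matrix with rows $p,r$, and put

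$$\Delta=\frac{|p_kr_j-p_jr_k|}{\gamma},\qquad \varphi(p,r)=\frac{a_ja_k}{\Delta},\qquad \Phi(a)=\max\varphi(p,r).\tag{2}$$

The maximum is taken over all such decompositions of $a$.

Theorem 1 of Aardal and Lenstra (2002) concerns the case $N=1$, $p>0$, with $M$ large. It gives a lower bound on $F(a)$ with leading term $a_ja_k/|p_kr_j-p_jr_k|$, together with the general upper bound $a_1a_n-a_1-a_n$. They ask whether the upper bound can be tightened for these instances. Their theorem also leaves open whether a large Frobenius number can have a cause other than a decomposition.

Our main result, Theorem 6, shows that the best decomposition always gives the Frobenius number up to an explicit additive error. For every reduced $a$ with $n\ge3$,

$$\Phi(a)-2a_n\le F(a)\le\Phi(a)+\kappa\,a_n\sqrt{\frac{a_1}{\lceil n/3\rceil}}+C\,a_n\Big(\frac{a_1}{n}\Big)^{1/3},\tag{3}$$

where $\kappa=4(1+\sqrt[3]3)^{-3/2}=1.048\ldots$ and $C$ is an absolute constant. For no $n\geq3$ can $\kappa$ be decreased (Theorem 9). Moreover, if $a$ is reduced and $F(a)$ exceeds a suitable constant times $a_n\sqrt{a_1/n}$, then $a$ has a decomposition with $1\le p_i,r_i\le4a_n^2/F(a)$ (Corollary 7). For a given decomposition, Proposition 5 locates $F(a)$ in an interval of length $2(\Delta-1)a_n$.

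These results rest on Theorem 4, which concerns decompositions with any number $d\le n$ of terms. For reduced $a$, it provides a relaxation of (1) with only $d$ integrality constraints that gives the correct answer for all but $O(d^5a_n(a_1/n)^{1/d})$ right-hand sides. Its Frobenius number is correct up to the same amount. In Section 4 we use such relaxations to approximate $F(a)$ within $a_1^\varepsilon a_n$ in polynomial time, for fixed $\varepsilon>0$ and variable $n$.

## 1.2 Frobenius Numbers and Thin Directions

Krishnamoorthy and Pataki (2009) studied the largest right-hand side whose infeasibility is proved by branching on $px$. They estimated this *branching Frobenius number* for $a=Mp+r$ with $M$ large. Aardal and Wolsey (2010) used decompositions with several terms to build extended formulations, and extended the lower bound on $F(a)$ to $a=Mp+Nr$. The lower bound in (3) is a variant of these results, and we claim no novelty for it. For fixed $p,r$ and $M\to\infty$, quasi-polynomial behavior of $F(Mp+r)$ and related invariants was established by Roune and Woods (2015) and Kerstetter and O'Neill (2020).

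The classical upper bounds depend only on the number and sizes of the coefficients. Brauer (1942) gives $F(a)\le a_1a_n-a_1-a_n$. Following Erdős and Graham (1972), Selmer (1977) obtained a bound of order $a_na_1/n$ for independent coefficients, which corresponds to the case $d=1$ of Theorem 4. Recently Chen et al. (2026) proved a sharp bound with leading term $a_{n-1}a_n/(n-1)$.

Kannan (1992) showed that $F(a)+\sum_i a_i$ is the covering radius of a simplex. By (9) below, $1/\Phi(a)$ is the lattice width of that simplex. The flatness theorem of Wang and Xue (2026) therefore gives the multiplicative estimate $F(a)\le2(n-1)\Phi(a)$.

Kannan and Lovász (1988) bounded the difference of consecutive covering minima by a successive minimum, and Lemma 2 adapts their argument. Used alone, it gives additive errors that grow with $n$. We remove this growth by an argument with almost invariant convolutions, in the tradition of Bogolyubov's method and of Croot and Sisask (2010). Thresholds of the form $(a_1/n)^{1/d}$ also occur in the work of Szemerédi and Vu (2006) on progressions in sumsets. The constant $\kappa$ is derived from a planar inequality of Averkov and Wagner (2012).

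The feasible right-hand sides of our relaxations form semigroups of the kind studied by Bogart, O'Neill, and Woods (2023). For $d=2$ these are the proportionally modular semigroups of Rosales et al. (2003). On the algorithmic side, $F(a)$ is computable in polynomial time for fixed $n$ (Kannan (1992)), and computing it is NP-hard under Turing reductions in general (Ramírez Alfonsín (1996)). Aggarwal et al. (2024) solve (1) in polynomial time when $a_0$ exceeds a bound of Erdős–Graham type. Our threshold is instead measured from the actual value of $F(a)$.

## 1.3 Notation

We write $S=S(a)=\{ax:x\in\mathbb Z^n_{\ge0}\}$ and $K=a_1/n$. If $a$ is reduced, then $K\ge1$. The unit vectors are denoted by $e_i$, and the positive and negative parts of a vector $b$ by $b^+$ and $b^-$. The letter $C$ denotes absolute constants, not always the same.

A *relation* is a nonzero $b\in\mathbb Z^n$ with $ab=0$. Its *degree* is $\deg b=ab^+=ab^-$, and its *length* is $\ell(b)=\sum_{i\ge2}|b_i|$. One of $b^+,b^-$ has first coordinate zero, so

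$$\deg b\le\ell(b)\,a_n.\tag{4}$$

For $q\in\mathbb Z^n$ we put $w(q)=\max_i q_i/a_i-\min_iq_i/a_i$. The *lattice width* of a polygon $Q\subset\mathbb R^2$ is the minimum of $\max_{y\in Q}\lambda y-\min_{y\in Q}\lambda y$ over all nonzero $\lambda\in\mathbb Z^2$.

# 2 The Relaxation and Its Accuracy

**Definition 1** *A subspace $W\subseteq\mathbb R^n$ is* admissible *if it is spanned by relations. The zero subspace is included. For admissible $W$ let*

$$S_W=\{az:\ z\in\mathbb Z^n\cap(\mathbb R^n_{\ge0}+W)\},$$

*and let $F_W$ be the largest integer outside $S_W$. Let $F_d(a)$ be the maximum of $F_W$ over admissible subspaces of codimension at most $d$.*

The set $S_W$ is closed under addition, and $S\subseteq S_W\subseteq\mathbb Z_{\ge0}$. Hence $-1\le F_W\le F(a)$. Since $S_W$ grows with $W$, the maximum $F_d(a)$ is attained in codimension exactly $d$ when $d\le n$.

Admissible subspaces correspond to decompositions. If $W$ has codimension $d$, choose an integer $d\times n$ matrix $P$ with kernel $W$ and $P\mathbb Z^n=\mathbb Z^d$. Then $a=mP$ for a primitive $m\in\mathbb Z^d$, so $a$ is an integer combination of the $d$ rows of $P$. We have $a_0\in S_W$ if and only if the system

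$$ax=a_0,\qquad x\in\mathbb R^n_{\ge0},\qquad Px\in\mathbb Z^d\tag{5}$$

is feasible.

We construct $W$ one relation at a time. The first lemma supplies short relations, and the second bounds the loss caused by using one.

**Lemma 1** *Let $a$ be reduced, let $k\ge1$, and let $W$ be admissible of codimension greater than $k$. Then there is a relation $b\notin W$ with at most $k+3$ nonzero entries and $\ell(b)\le5kK^{1/k}$.*

**Proof:** There is a surjective linear map $\rho:\mathbb R^n\to\mathbb R^k$ vanishing on $W+\mathbb Re_1$. Choose a set $I$ of $k$ indices maximizing $|\det(\rho e_i)_{i\in I}|$, and use these $k$ vectors as the basis of $\mathbb R^k$. By Cramer's rule, every $\rho e_j$ lies in $[-1,1]^k$. Divide this cube into $3^k$ cubes of side $2/3$. One of them contains $\rho e_j$ for all $j$ in a set $J$ with $|J|\ge n/3^k$.

Let $h=\lfloor3K^{1/k}\rfloor$. Consider the pairs $(j,z)$ in which $j\in J$ and $z\in\{0,\dots,h\}^n$ is supported on $I$. There are $|J|(h+1)^k>a_1$ of them. Hence two distinct pairs satisfy

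$$a(e_j+z)\equiv a(e_{j'}+z')\pmod{a_1}.$$

As $a$ is reduced, $z\ne z'$. Add an integer multiple of $e_1$ to $e_j+z-e_{j'}-z'$ to obtain $b$ with $ab=0$. Then $\rho b$ is the sum of a nonzero integer vector and a vector of maximum norm at most $2/3$. Thus $\rho b\ne0$ and $b\notin W$. Finally, $b$ is supported on $I\cup\{1,j,j'\}$, and $\ell(b)\le2+kh\le5kK^{1/k}$. □

**Lemma 2** *If $W$ is admissible and $b$ is a relation, then $\deg b+S_{W+\mathbb Rb}\subseteq S_W$.*

**Proof:** Let $z\in\mathbb Z^n$ and $z+\theta b\in\mathbb R^n_{\ge0}+W$. Replacing $z$ by $z+\lfloor\theta\rfloor b$ does not change $az$, so we may assume $0\le\theta<1$. Then

$$z+b^+=(z+\theta b)+(1-\theta)b^++\theta b^-\in\mathbb R^n_{\ge0}+W.$$

Hence $az+\deg b\in S_W$. □

Applying Lemma 2 to all $n-d$ relations would cost too much when $n$ is large. The next lemma treats any number of short relations at once.

**Lemma 3** *Let $a$ be reduced, let $R\ge1$, and put $L=2+\log_2K$. Suppose that $W$ is spanned by relations of length at most $R$ and has codimension at most $R$. Then $c+S_W\subseteq S$ for an integer $c$ with $0\le c\le40RL^4a_n$.*

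**Proof:** We first replace $S_W$ by a set $T$ of remainders. We then show that, modulo $a_1$, each remainder is a short signed sum of coefficients. Finally, one common shift removes all the signs.

Let $T$ consist of the numbers $az$, $z\in\mathbb Z^n$, for which $z-x\in W$ for some real $x\ge0$ with $\sum_ix_i\le R$. These numbers are nonnegative. Suppose that $z\in\mathbb Z^n$, $x\ge0$ and $z-x\in W$. By Carathéodory's theorem in $\mathbb R^n/W$, we may choose $x$ with at most $R$ nonzero entries. Subtracting $\lfloor x\rfloor$ from both $z$ and $x$ shows that $S_W\subseteq T+S$. It therefore suffices to achieve $c+T\subseteq S$.

*Almost invariant measures.* Let $G=\mathbb Z/a_1\mathbb Z$, let $A\subseteq G$ be the set of residues of the coefficients, and let $kA$ be its $k$-fold sumset. We have $0\in A$ and $|A|=n$. For a function $f$ on $G$, put $\tau_gf(y)=f(y+g)$. Norms and convolutions refer to counting measure.

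Given $0<\eta\le1$, take the least $k\ge1$ with $|(k+1)A|\le(1+\eta)|kA|$. Then $n(1+\eta)^{k-1}\le a_1$. Since $1+\eta\ge2^\eta$, we get $k\le L/\eta$. Let $\mu$ be the uniform probability measure on $kA$. For $g\in A$, both $kA$ and $g+kA$ lie in $(k+1)A$, so

$$\|\mu-\tau_g\mu\|_1\le2\eta\qquad(g\in A\cup-A).\tag{6}$$

The $s$-fold convolution $\mu_s$ of $\mu$ is supported on $skA$. Both $\|\mu_s\|_2^2$ and $\|\mu_s\|_\infty$ lie in $[1/a_1,1/n]$. Neither can be halved more than $\log_2K$ times in succession. Consequently there are $s,s'\ge1$ with $s+1\le L$ and $s'+1\le L$ such that

$$\|\mu_s\|_2^2\le2\|\mu_{s+1}\|_2^2,\qquad\|\mu_{s'}\|_\infty\le2\|\mu_{s'+1}\|_\infty.\tag{7}$$

*Claim:* There is a positive integer $h\le4RL^2$ such that the residue of every $t\in T$ lies in $hA-hA$.

To prove the claim, take $\eta=1/(4R)$. Write $\mathrm e(y)=\exp(2\pi\mathrm iy)$ and $\hat\mu(\xi)=\sum_g\mu(g)\mathrm e(-\xi g/a_1)$. Fix $\xi\in G$, and choose $\theta_i\in(-1/2,1/2]$ with $\theta_i\equiv\xi a_i/a_1\pmod1$. Note that $\theta_1=0$, and put $\delta=\max_i|\theta_i|$. By (6) and the inequality $|1-\mathrm e(\theta_i)|\ge4|\theta_i|$, we have $\delta|\hat\mu(\xi)|\le\eta/2$.

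We also have $|1-\mathrm e(\xi t/a_1)|\le2\pi R\delta$ for every $t\in T$. This is trivial if $R\delta\ge1$. Otherwise, for each relation $b$ of length at most $R$, the number $\theta b$ is an integer of absolute value at most $R\delta<1$. Thus $\theta$ vanishes on $W$. With $z,x$ as in the definition of $T$, we get $\xi t/a_1\equiv\theta z=\theta x\pmod 1$ and $|\theta x|\le R\delta$, as required.

Together these estimates give $|\hat\mu(\xi)|\,|1-\mathrm e(\xi t/a_1)|\le\pi/4$ for all $\xi$. By Parseval's identity and (7),

$$\|\mu_{s+1}-\tau_t\mu_{s+1}\|_2^2\le(\pi/4)^2\|\mu_s\|_2^2<2\|\mu_{s+1}\|_2^2.$$

The supports of $\mu_{s+1}$ and $\tau_t\mu_{s+1}$ therefore meet. This proves the claim with $h=(s+1)k$.

*The common shift.* Now construct $\mu$, $k$ and $s'$ anew with $\eta=1/(10h)$. By the claim, (6), and the triangle inequality, $\|\mu-\tau_t\mu\|_1\le4h\eta=2/5$ for all $t\in T$. Convolving with $\mu_{s'}$ and using (7) gives

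$$\|\mu_{s'+1}-\tau_t\mu_{s'+1}\|_\infty\le\tfrac25\|\mu_{s'}\|_\infty\le\tfrac45\|\mu_{s'+1}\|_\infty.$$

Let $g_0$ maximize $\mu_{s'+1}$. Then $\mu_{s'+1}(g_0+t)>0$ for every $t\in T$. Hence $g_0+t\in h'A$, where $h'=(s'+1)k\le10hL^2\le40RL^4$.

Let $c$ be the integer in $(h'a_n-a_1,\,h'a_n]$ with residue $g_0$. For $t\in T$, the number $c+t$ is congruent modulo $a_1$ to some $\sigma\in S$ with $\sigma\le h'a_n$. Since $c+t>\sigma-a_1$, the difference $c+t-\sigma$ is a nonnegative multiple of $a_1$. So $c+t\in S$. □

**Theorem 4** *Let $a$ be reduced and let $1\le d\le n$. There are an admissible subspace $W$ of codimension $d$ and an integer $c$ such that*

$$c+S_W\subseteq S\subseteq S_W,\qquad0\le c\le Cd^5a_n(a_1/n)^{1/d},$$

*where $C$ is absolute. In particular, $|S_W\setminus S|\le c$ and $F_d(a)\le F(a)\le F_d(a)+c$.*

**Proof:** If $n\le2d$, let $W_0=\{0\}$ and $c_0=0$. Otherwise, start from the zero subspace and apply Lemma 1 with $k=2d$ repeatedly. This yields a subspace $W_0$ of codimension $2d$ spanned by relations of length at most $R=10dK^{1/(2d)}$. From $\log_2y\le y$ we get $L\le8d(4K)^{1/(8d)}$, and so $L^4\le2(8d)^4K^{1/(2d)}$. Lemma 3 now gives $c_0+S_{W_0}\subseteq S$ with $c_0\le Cd^5K^{1/d}a_n$.

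In either case, at most $d$ applications of Lemma 1 with $k=d$ enlarge $W_0$ to a subspace $W$ of codimension $d$. By Lemma 2 and (4), $c+S_W\subseteq S$ for some $c\le c_0+5d^2K^{1/d}a_n$.

This inclusion gives $F(a)\le F_W+c$ and $c\in S$. If $c>0$, the set $S_W\setminus(c+S_W)$ has exactly one element in each residue class modulo $c$. If $c=0$, it is empty. It contains $S_W\setminus S$, which completes the proof. □

# 3 The Frobenius Number

## 3.1 A Given Decomposition

In this subsection $a$ need not be reduced, and no size conditions are imposed on the decomposition.

**Proposition 5** *Let $a=Mp+Nr$, with $j,k,\Delta$ and $\varphi=\varphi(p,r)$ as in (2). Then*

$$\varphi-a_j-a_k\le F(a)\le\varphi-a_j-a_k+2(\Delta-1)a_n.\tag{8}$$

*Furthermore,*

$$1/\Phi(a)=\min\{w(q):q\in\mathbb Z^n\setminus\mathbb Za\},\qquad\Phi(a)-2a_n\le F_2(a)<\Phi(a).\tag{9}$$

**Proof:** Let $\Lambda$ be the lattice generated by the vectors $v_i=(p_i,r_i)$. The sublattice $\Lambda'=\mathbb Zv_j+\mathbb Zv_k$ has index $\Delta$. Introduce linear coordinates $(s,s')$ in which $v_j=(a_j,0)$ and $v_k=(0,a_k)$. Each $v_i$ then has nonnegative coordinates with sum $a_i$, and $\Lambda$ has determinant $\varphi$. The form $s+s'$ maps $\Lambda$ onto $\mathbb Z$. Hence, for each integer $t$, the lattice points on the line $s+s'=t$ form a progression with difference $(\varphi,-\varphi)$.

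Let $W=\{x:px=rx=0\}$. Then $t\in S_W$ exactly when this progression meets the nonnegative quadrant. This happens whenever $t\ge\varphi$, so $F_W<\varphi$.

The rectangle $[-a_j,0)\times[\varphi-a_k,\varphi)$ contains a point $u=(s,s')$ of $\Lambda'$. For integer $i$, the point $u+i(\varphi,-\varphi)$ has negative first coordinate if $i\le0$, and negative second coordinate if $i\ge1$. Therefore $F(a)\ge F_W\ge s+s'\ge\varphi-a_j-a_k$.

For the upper bound, put $D=(\Delta-1)a_n$ and let $t>\varphi-a_j-a_k+2D$ be an integer. Choose $u=(s,s')\in\Lambda$ with $s+s'=t$ and $D-a_j<s\le D-a_j+\varphi$. Then $s'>D-a_k$. The $v_i$ generate the group $\Lambda/\Lambda'$ of order $\Delta$, so $u$ is congruent modulo $\Lambda'$ to a sum $\sigma$ of at most $\Delta-1$ of them, with repetitions allowed. Both coordinates of $\sigma$ are at most $D$. Thus $u-\sigma$ is a combination of $v_j,v_k$ with integer coefficients greater than $-1$. It follows that $t\in S$, which proves (8).

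Next, extend $(\varphi,-\varphi)$ to a basis of $\Lambda$ by a vector $f$ with coordinate sum one, and write $v_i=q_i(\varphi,-\varphi)+a_if$. The first coordinates of the vectors $v_i/a_i$ have minimum $0$ and maximum $1$. Hence $w(q)=1/\varphi$. Conversely, for any $q\in\mathbb Z^n\setminus\mathbb Za$, the decomposition $a=1\cdot a+0\cdot q$ has $\varphi(a,q)=\gamma/w(q)\ge1/w(q)$. The values $w(q)$ are positive multiples of $1/(a_1\cdots a_n)$, so their minimum exists. This proves the first part of (9). The second part follows from the bounds on $F_W$, since every admissible subspace of codimension two arises from a decomposition. □

**Example 1** The instance cuww1 of Aardal and Lenstra (2002) is

$$a=(12223,\,12224,\,36674,\,61119,\,85569)=12223\,(1,1,3,5,7)+(0,1,5,4,8).$$

Here $\Delta=5$, and (8) gives $89{,}604{,}364\le F(a)\le90{,}288{,}915$. They report $F(a)=89{,}643{,}481$, while the upper bound of their theorem is $1{,}045{,}812{,}095$. □

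**Remark 1** The lower-order terms of the lower bound in the 2002 version of their theorem need a correction. For $a=5(1,1,1)+(0,1,2)$ that bound equals $23/2$, whereas $F(a)=9$. We do not use that bound.

## 3.2 Arbitrary Coefficients

We need one known result from planar geometry. Let a convex polygon have area $V>0$, lattice width $\omega$, and no integer point in its interior. Then $\omega\le1+2/\sqrt3$ by Hurkens (1990). Theorem 2.2 of Averkov and Wagner (2012) states that

$$V\le\frac{\omega^2}{2(\omega-1)}\quad\text{if }1<\omega\le2,\qquad V\le\frac{3\omega^2}{3\omega+1-\sqrt{1+6\omega-3\omega^2}}\quad\text{if }\omega>2.\tag{10}$$

**Theorem 6** *Let $a$ be reduced, let $n\ge3$, and put $\kappa=4(1+\sqrt[3]3)^{-3/2}$. Then, with an absolute constant $C$,*

$$\Phi(a)-2a_n\le F(a)\le\Phi(a)+\kappa\,a_n\sqrt{a_1/\lceil n/3\rceil}+Ca_n(a_1/n)^{1/3}.$$

**Proof:** The lower bound follows from (9). By Theorem 4 with $d=3$, it suffices to prove that

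$$F_W\le\Phi(a)+\kappa\,a_n\sqrt{a_1/\lceil n/3\rceil}\tag{11}$$

for every admissible $W$ of codimension three. We describe $S_W$ by the dilates of a polygon, bound the width and area of that polygon from below, and apply (10).

Since $m$ is primitive, a unimodular change lets us take the matrix $P$ in (5) with rows $q^1,q^2,a$. Write its columns as $(y_i,a_i)$ with $y_i\in\mathbb Z^2$, and let $Q=\operatorname{conv}\{y_i/a_i\}$. This polygon is two-dimensional. A positive integer $t$ belongs to $S_W$ if and only if $tQ\cap\mathbb Z^2\ne\emptyset$. The width of $Q$ in a nonzero integer direction $\lambda$ is $w(\lambda_1q^1+\lambda_2q^2)$. By (9), the lattice width of $Q$ is at least $1/\Phi(a)$.

*Claim:* $2\operatorname{area}(Q)\ge\lceil n/3\rceil/(a_1a_n^2)$.

Let $g$ be the greatest common divisor of the three entries of $(y_1,a_1)$. The map $(y,\tau)\mapsto y-\tau y_1/a_1$ sends $\mathbb Z^3$ onto the lattice $\mathbb Z^2+\mathbb Zy_1/a_1$, which has determinant $g/a_1$. Its kernel in $\mathbb Z^3$ is generated by $(y_1,a_1)/g$. Let $u_i$ be the image of $(y_i,a_i)$.

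If $u_i=u_j$, then $a_i\equiv a_j\pmod{a_1/g}$. As $a$ is reduced, at most $g$ indices have the same image. The number $n'$ of distinct points $u_i$ therefore satisfies $n'g\ge n$. These points are not collinear, so $n'\ge3$. The integer $(n'-2)g$ is at least $n'g/3$, and hence at least $\lceil n/3\rceil$. By Pick's theorem,

$$2\operatorname{area}(\operatorname{conv}\{u_i\})\ge(n'-2)g/a_1\ge\lceil n/3\rceil/a_1.$$

Since $u_1=0$, we have $Q-y_1/a_1=\operatorname{conv}\{u_i/a_i\}\supseteq a_n^{-1}\operatorname{conv}\{u_i\}$. This proves the claim.

Now let $t=F_W$. We may assume $t>\Phi(a)$. The polygon $tQ$ contains no integer point. Its lattice width satisfies $\omega\ge t/\Phi(a)>1$, and its area is $V=t^2\operatorname{area}(Q)$. Hence

$$(t-\Phi(a))^2\le t^2(1-1/\omega)^2=\frac{2V(1-1/\omega)^2}{2\operatorname{area}(Q)}.\tag{12}$$

If $\omega\le2$, the numerator is at most $\omega-1\le1<\kappa^2$ by (10). If $\omega>2$, write $\omega-1=4\zeta/(\zeta^2+3)$ with $1<\zeta\le\sqrt3$. Then

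$$\sqrt{1+6\omega-3\omega^2}=\frac{2(3-\zeta^2)}{\zeta^2+3},\qquad3\omega+1-\sqrt{1+6\omega-3\omega^2}=\frac{6(\zeta+1)^2}{\zeta^2+3}.$$

By (10) and Hölder's inequality,

$$2V(1-1/\omega)^2\le\frac{16}{(1+3/\zeta^2)(1+\zeta)^2}\le\frac{16}{(1+\sqrt[3]3)^3}=\kappa^2.\tag{13}$$

In both cases, (12) and the claim give (11). □

The decomposition that accounts for a large Frobenius number can be taken short and positive.

**Corollary 7** *There is an absolute constant $C_0$ with the following property. If $a$ is reduced and $F(a)\ge C_0a_n\sqrt{a_1/n}$, then $a=Mp+Nr$ with positive integers $M,N,p_i,r_i$ such that*

$$p_i,\,r_i\le\frac{4a_ia_n}{F(a)},\qquad|F(a)-\varphi(p,r)|\le\frac{4a_n^3}{F(a)}.$$

**Proof:** Write $\Phi=\Phi(a)$. For large $C_0$, Theorem 4 with $d=2$ and (9) give $\Phi\ge F(a)/2>a_n$. Choose $q$ with $w(q)=1/\Phi$, and let $I$ be the smallest closed interval containing all $q_i/a_i$. If $I$ contained an integer, some $q_i/a_i$ would differ from that integer by at least $1/a_n$. Since $I$ has length $1/\Phi<1/a_n$, it contains no integer.

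Start with the two consecutive integers surrounding $I$. As long as the mediant of the two current fractions lies outside $I$, let it replace the fraction on its side of $I$. The fractions $u/N<u'/M$ always satisfy $u'N-uM=1$ and $1/(MN)>1/\Phi$. The process therefore stops, with $(u+u')/(M+N)\in I$.

Put $p=Nq-ua$ and $r=u'a-Mq$. These vectors are positive and linearly independent, and $Mp+Nr=a$. In particular, $M+N\le a_1$. The position of the mediant gives

$$|p_i-r_i|\le(M+N)a_i/\Phi\le a_ia_n/\Phi.$$

As $p\ne r$, the first of these inequalities implies $M+N\ge\Phi/a_n$. Hence $\min(p_i,r_i)\le a_i/(M+N)\le a_ia_n/\Phi$, and so $p_i,r_i\le2a_ia_n/\Phi$.

The pair $p,r$ is a unimodular transform of $a,q$. Thus $\varphi(p,r)=\varphi(a,q)=\Phi$ and $\Delta\le a_n^2/\Phi$. By (8), $|F(a)-\Phi|\le2\Delta a_n\le4a_n^3/F(a)$. □

## 3.3 Extremal Instances

We construct extremal instances with few coefficients, and extend them to larger $n$ by the following lemma.

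**Lemma 8** *Let $a'=(H,a'_1,\dots,a'_l)$ be reduced, with $H^2<a'_j<H^2+H$ for $1\le j\le l$. Let $n\ge l+1$, $H\ge2n$, and $g=\lceil n/(l+1)\rceil$. There is a reduced vector $a$ with $n$ coefficients such that $a_1=gH$, $H^2<a_n<H^2+gH$, and*

$$F(a)\ge F(a'),\qquad F_d(a)\le F_d(a')+n^2a_n\quad\text{for all }d\ge1.$$

**Proof:** The numbers $(g+i)H$ and $a'_j+iH$, for $0\le i<g$ and $1\le j\le l$, are distinct modulo $gH$. Select $n$ of them, including $gH,a'_1,\dots,a'_l$. If $g\ge2$, then $n\ge l+2$, and we also include $(g+1)H$. The resulting vector $a$ has greatest common divisor one and the stated sizes. Since $S(a)\subseteq S(a')$, we have $F(a)\ge F(a')$.

Write $a=a'P'$, where $P'$ has columns $(g+i)e_0$ and $e_j+ie_0$. This matrix maps $\mathbb Z^n$ onto $\mathbb Z^{l+1}$, and $\mathbb R^n_{\ge0}$ onto $\mathbb R^{l+1}_{\ge0}$. Its kernel $W'$ is spanned by the relations

$$g\cdot\big((g+i)H\big)=(g+i)\cdot(gH),\qquad g\cdot(a'_j+iH)=g\cdot a'_j+i\cdot(gH),$$

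one for each selected number with $i\ge1$. There are fewer than $n$ of them, each of degree at most $ga_n$.

Let $W$ be admissible for $a$, of codimension at most $d$. By Lemma 2, $F_W\le F_{W+W'}+n^2a_n$. The two surjectivity properties show that the set $S_{W+W'}$ for $a$ equals the set $S_{P'W}$ for $a'$. As $P'W$ has codimension at most $d$, we get $F_{W+W'}\le F_d(a')$. □

**Theorem 9** *For each fixed choice of the parameters below, there is a sequence of reduced vectors with $n$ coefficients and $a_1\to\infty$ that has the stated property.*

1. *For $n\ge3$: $\ F(a)-\Phi(a)\ge(\kappa-o(1))\,a_n\sqrt{a_1/\lceil n/3\rceil}$.*
2. *For $n>d\ge1$: $\ F(a)-F_d(a)\ge(1-o(1))\,a_n(a_1/n)^{1/d}$.*

**Proof:** *Part 1.* We use discrete versions of the triangles that are extremal in (10). For coprime positive integers $x,y$, let

$$H=x^2+xy+y^2,\qquad a'=(H,\ H^2+y,\ H^2+x+y).$$

Since $\gcd(y,H)=1$, the lattice $\Lambda=\{z\in\mathbb Z^2:yz_1+(x+y)z_2\equiv0\pmod H\}$ has determinant $H$. It therefore has the basis $\beta_1=(x+y,-y)$, $\beta_2=(-x,x+y)$.

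Put $z^*=(x+y-1,x-1)$. If $i,j$ are integers and $z^*+i\beta_1+j\beta_2\ge0$, then

$$(i+1)(x+y)>jx,\qquad(j+1)x+(j-i)y>0.$$

If $j\le-1$, the second inequality gives $i+1\le j$, contradicting the first. Hence $j\ge0$, and the first inequality gives $i\ge0$. Both $\beta_1$ and $\beta_2$ have positive coordinate sum. Thus every nonnegative point of $z^*+\Lambda$ has coordinate sum at least $2x+y-2$. Considering the corresponding residue class modulo $H$, we obtain

$$F(a')\ge(2x+y-2)H^2-H.$$

Next let $q=(q_0,q_1,q_2)\in\mathbb Z^3\setminus\mathbb Za'$, and put $\theta_k=q_k-q_0a'_k/H$ for $k=1,2$. Then

$$w(q)=\operatorname{diam}\{0,\theta_1/a'_1,\theta_2/a'_2\}\ge\operatorname{diam}\{0,\theta_1,\theta_2\}/a'_2.$$

The numbers $i=\theta\beta_1$ and $j=\theta\beta_2$ are integers, not both zero, and

$$H\theta_1=(x+y)i+yj,\qquad H\theta_2=xi+(x+y)j,\qquad H(\theta_1-\theta_2)=yi-xj.$$

If $ij<0$, the third expression has absolute value at least $x+y$. If $ij\ge0$, one of the first two does. By (9), $\Phi(a')\le Ha'_2/(x+y)$.

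Apply Lemma 8 with $l=2$. By (9), $\Phi(a)\le F_2(a)+2a_n\le\Phi(a')+(n^2+2)a_n$. Therefore

$$F(a)-\Phi(a)\ge\Big(2x+y-\frac H{x+y}\Big)H^2-O_n(H^2)=\frac{x(x+2y)}{x+y}H^2-O_n(H^2).$$

Let $x$ tend to infinity through the primes, with $y=\lfloor(\zeta-1)x/2\rfloor$ and $\zeta=\sqrt[3]3$. Then $a_n\sqrt{a_1/\lceil n/3\rceil}=(1+o(1))H^{5/2}$, and

$$\frac{x(x+2y)}{(x+y)\sqrt H}\longrightarrow\frac{4\zeta}{(1+\zeta)\sqrt{\zeta^2+3}}=\kappa.$$

*Part 2.* For a large integer $h$, let $H=h^d$ and $a'_j=H^2+h^{j-1}$, $1\le j\le d$. Representing the residue $-1$ modulo $H$ requires at least $d(h-1)$ summands from $1,h,\dots,h^{d-1}$, because carrying in base $h$ only decreases their number. So $F(a')\ge d(h-1)H^2-H$.

We show that $F_d(a')<((d-1)h+d)a'_d$. An admissible $W\subset\mathbb R^{d+1}$ of codimension at most $d$ contains a vector $v\ne0$. Let a bar denote deletion of the coordinate belonging to $H$. Since $a'v=0$, we have $\bar v\ne0$. The vectors $\beta_j=he_j-e_{j+1}$ for $j<d$ and $\beta_d=he_d$ form a basis of $\mathbb R^d$. Each of them equals $\bar b$ for some relation $b$.

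Given an integer $t\ge((d-1)h+d)a'_d$, choose $z\in\mathbb Z^{d+1}$ with $a'z=t$, and write

$$\bar z+\lambda\bar v=(1,\dots,1)+\sum_j\theta_j\beta_j.$$

Choose $\lambda\in\mathbb R$ so that some $\theta_j$ vanishes. By subtracting relations from $z$, arrange that all other $\theta_j$ lie in $[0,1)$. The displayed vector is then nonnegative, with coordinate sum at most $(d-1)h+d$. By the choice of $t$, the remaining coordinate of $z+\lambda v$ is nonnegative too. Thus $t\in S_W$.

Lemma 8 with $l=d$ now gives $F(a)-F_d(a)\ge hH^2-O_n(H^2)$. Since $a_1/n\le H$, we have $a_n(a_1/n)^{1/d}\le(1+o(1))hH^2$. □

# 4 Algorithmic Results

We use two known algorithms. First, integer programs with a fixed number of variables are solvable in polynomial time (H. W. Lenstra (1983)). Second, in fixed dimension one can compute in polynomial time the number of distinct values that an integer linear form takes on the integer points of a rational polytope (Barvinok and Woods (2003)).

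In the next theorem $n$ is part of the input, numbers are written in binary, and $a$ need not be reduced.

**Theorem 10** *Fix $0<\varepsilon<1$.*

1. *An integer $\tilde F$ with $\tilde F\le F(a)\le\tilde F+a_1^\varepsilon a_n$ can be computed in polynomial time.*
2. *There is a polynomial time algorithm that returns a solution of (1), correctly reports infeasibility, or answers "undecided". For each $a$, the last answer occurs for at most $a_1^\varepsilon a_n$ values of $a_0$, and never for $a_0>F(a)+a_1^\varepsilon a_n$.*
3. *Approximating $F(a)$ with additive error at most $a_n^{1-\varepsilon}$ is NP-hard under Turing reductions.*

**Proof:** For Parts 1 and 2, first make $a$ reduced. This preserves $a_1$ and does not increase $a_n$. Put $d=\lceil2/\varepsilon\rceil$. If $a_1\le(5dn)^d$, a shortest path computation on the residues modulo $a_1$ (Nijenhuis (1979)) solves both problems exactly in polynomial time. So assume $5dn<a_1^{1/d}$.

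Start with $W=\{0\}$. While the codimension of $W$ exceeds $d$, adjoin a relation of minimum length among those outside $W$ with at most $d+3$ nonzero entries. To find it, enumerate the possible supports and the rows $\rho$ of an integer matrix with kernel $W$. For each choice, minimize $\ell(b)$ subject to $ab=0$ and $\rho b\ge1$. These are polynomially many integer programs of bounded dimension.

By Lemma 1, each relation $b^i$ found has length at most $5da_1^{1/d}$. In particular, all numbers remain of polynomial size. Put $c=\sum_i\deg b^i$. By Lemma 2 and (4),

$$c+S_W\subseteq S,\qquad c\le5dn\,a_1^{1/d}a_n\le a_1^\varepsilon a_n.$$

Compute $P$ and $m$ as in (5) by means of the Hermite normal form. Also compute the facets of the cone $P\mathbb R^n_{\ge0}$, whose dimension is at most $d$. The set $S_W$ is the image under $m$ of the integer points of this cone. We can therefore test membership in $S_W$, and count $S_W\cap[t,a_1a_n]$, in polynomial time. Since $F_W\le F(a)<a_1a_n$, binary search yields $\tilde F=F_W$. This proves Part 1.

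For Part 2, report infeasibility if $a_0\notin S_W$. If $a_0-c\in S_W$, find an integer point $u$ of the cone with $mu=a_0-c$. Then find $z\in\mathbb Z^n$ and a rational $x\ge0$ with $Pz=Px=u$, and write $x=z+\sum_i\theta_ib^i$. The vector

$$z+\sum_i\big(\lfloor\theta_i\rfloor b^i+(b^i)^+\big)=x+\sum_i\big((b^i)^+-(\theta_i-\lfloor\theta_i\rfloor)b^i\big)$$

is integral and nonnegative, and it solves (1). The remaining values of $a_0$ form the set $S_W\setminus(c+S_W)$. This set has $c$ elements, each at most $F_W+c$.

For Part 3, let $k=1+a_1(2a_n)^{\lceil1/\varepsilon\rceil}$ and $a^*=(a_1,ka_2,\dots,ka_n)$. As $\gcd(k,a_1)=1$, multiplication by $k$ maps the least elements of $S(a)$ in the residue classes modulo $a_1$ onto those of $S(a^*)$. This gives the classical identity $F(a^*)+a_1=k(F(a)+a_1)$; see Brauer and Shockley (1962). The error allowed for $a^*$ is $(ka_n)^{1-\varepsilon}<k/2$. Rounding therefore recovers $F(a)$ exactly, and the hardness result of Ramírez Alfonsín (1996) applies. □

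# References

Aardal, K., A. K. Lenstra. 2002. Hard equality constrained integer knapsacks. Preprint of September 12, 2002. Revised version in *Mathematics of Operations Research* **29** (2004) 724–738.

Aardal, K., L. A. Wolsey. 2010. Lattice based extended formulations for integer linear equality systems. *Mathematical Programming* **121** 337–352.

Aggarwal, D., A. Joux, M. Santha, K. Węgrzycki. 2024. Polynomial time algorithms for integer programming and unbounded subset sum in the total regime. Preprint.

Averkov, G., C. Wagner. 2012. Inequalities for the lattice width of lattice-free convex sets in the plane. *Beiträge zur Algebra und Geometrie* **53** 1–23. arXiv:1003.4365.

Barvinok, A., K. Woods. 2003. Short rational generating functions for lattice point problems. *Journal of the American Mathematical Society* **16** 957–979.

Bogart, T., C. O'Neill, K. Woods. 2023. Numerical semigroups via projections and via quotients. arXiv:2306.11564.

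Brauer, A. 1942. On a problem of partitions. *American Journal of Mathematics* **64** 299–312.

Brauer, A., J. E. Shockley. 1962. On a problem of Frobenius. *Journal für die reine und angewandte Mathematik* **211** 215–220.

Chen, L., T. Hu, Y. Mao, G. Zhang. 2026. A sharp upper bound for the Frobenius number. arXiv:2610.32219.

Croot, E., O. Sisask. 2010. A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis* **20** 1367–1396.

Erdős, P., R. L. Graham. 1972. On a linear diophantine problem of Frobenius. *Acta Arithmetica* **21** 399–408.

Hurkens, C. A. J. 1990. Blowing up convex sets in the plane. *Linear Algebra and its Applications* **134** 121–128.

Kannan, R. 1992. Lattice translates of a polytope and the Frobenius problem. *Combinatorica* **12** 161–177.

Kannan, R., L. Lovász. 1988. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* **128** 577–602.

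Kerstetter, F., C. O'Neill. 2020. On parametrized families of numerical semigroups. arXiv:1909.04281.

Krishnamoorthy, B., G. Pataki. 2009. Column basis reduction and decomposable knapsack problems. *Discrete Optimization* **6** 242–270.

Lenstra, H. W., Jr. 1983. Integer programming with a fixed number of variables. *Mathematics of Operations Research* **8** 538–548.

Nijenhuis, A. 1979. A minimal-path algorithm for the "money changing problem". *American Mathematical Monthly* **86** 832–835.

Ramírez Alfonsín, J. L. 1996. Complexity of the Frobenius problem. *Combinatorica* **16** 143–147.

Rosales, J. C., P. A. García-Sánchez, J. I. García-García, J. M. Urbano-Blanco. 2003. Proportionally modular Diophantine inequalities. *Journal of Number Theory* **103** 281–294.

Roune, B. H., K. Woods. 2015. The parametric Frobenius problem. *Electronic Journal of Combinatorics* **22**(2) P2.36.

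Selmer, E. S. 1977. On the linear diophantine problem of Frobenius. *Journal für die reine und angewandte Mathematik* **293/294** 1–17.

Szemerédi, E., V. Vu. 2006. Long arithmetic progressions in sumsets: thresholds and bounds. *Journal of the American Mathematical Society* **19** 119–169.

Wang, J., F. Xue. 2026. The flatness and subspace flatness conjectures. arXiv:2612.28987.
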